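# REVERSING THE FORBIDDEN ARCS OF AN INFLUENCE DIAGRAM

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

An influence diagram can be evaluated with two local operations: deleting a node that has no successors, and reversing an arc by Bayes' Theorem. Shachter [1985] allows the arc from $i$ to $j$ to be reversed only when there is no other directed path from $i$ to $j$, since otherwise a cycle appears. The arithmetic does not need this proviso. As long as no arc runs straight back from $j$ to $i$, the same formulae return two conditional probability tables with the same product as before.

What do those tables mean? Take three variables with tables $p(a)$, $p(m|a)$ and $p(y|a,m)$. Reverse the forbidden arc from $a$ to $y$, and then the arc from $m$ to $y$. The table left at $y$ is

$$\sum_m p(m|a)\sum_{a'}p(a')\,p(y|a',m),$$

which is the front-door formula of Pearl [1995].

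This paper determines what the two operations can do once the proviso is dropped. Sample spaces are finite and tables are strictly positive throughout. The results concern what a graph guarantees for all such spaces and tables. The nodes to be removed are called hidden, and the rest observed.

1. The hidden nodes of a directed graph, cyclic or not, can be removed exactly when the graph contains no *knot*, an obstruction that is recognized in polynomial time. When there is a knot, no other operations could succeed, because the marginal need not be a product of tables at all.
2. Any two ways of removing the hidden nodes are related by applying the reversal formulae to observed tables alone. Hence, starting from an acyclic diagram, the final tables are always determined by the distribution of the observed variables.
3. In an acyclic diagram, a causal effect is identifiable exactly when each of its standard factors is produced by some removal. One removal produces all the factors exactly when the effect has an inverse probability weighting formula. Here the weights are reciprocals of arbitrary tables at nodes that, after the intervention, are fixed or are not ancestors of the outcome. This gives a complete graphical criterion for such formulae.
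4. For an acyclic diagram, the arcs missing from the final graphs, together with the relations in item 2, define exactly the nested Markov model.

Arc reversal is due to Howard and Matheson [1981], and was developed into a solution method by Olmsted [1984] and Shachter [1985], always on acyclic graphs. Baier et al. [2023] study meanings for cyclic networks, and Ghassami et al. [2020] transform cyclic linear Gaussian models by rotations. The factorization used below is that of Tian and Pearl [2002a]. The graphical criterion for identifiability is due to them, to Shpitser and Pearl [2006], and to Huang and Valtorta [2006], and the counterexamples here adapt Shpitser and Pearl's parity construction. Jacobs, Kissinger and Zanasi [2019] and Román [2026] derive identification results from other elementary operations. The nested Markov model comes from Tian and Pearl [2002b], Evans [2018] and Richardson et al. [2023].

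The closest work is that of Bhattacharya, Nabi and Shpitser [2022]. On acyclic graphs, the admissible orders of Section 2 correspond to sequences of their "primal fixing" steps, which are known to yield weighting formulae. To my knowledge, items 1 and 2, the necessity of the weighting criterion, and the descriptions of identifiability and of the nested model by arc reversal are new.

Section 2 sets up the notation and Section 3 the transformations. Section 4 decides when nodes can be removed, and Section 5 shows what information determines the result. Section 6 treats causal effects, Section 7 treats the constraints that the final graphs retain, and Section 8 concludes.

## 2. BASIC FRAMEWORK

Let $G$ be a directed graph on a finite set $N$. It has no loops, but it may have cycles, including cycles of length two. Predecessors and successors are always direct ones. The predecessors of $i$ form the set $C(i)$, and $C(P)=\bigcup_{i\in P}C(i)$. Write $P+i$ and $P-i$ for adding and deleting one node.

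Each node $i$ has a variable $x_i$ in a finite space $\Omega_i$. A <u>table</u> for $i$ is a positive function $\pi_i$ of the variables that sums to one over $x_i$, whatever the values of the others. It <u>fits</u> $G$ if it depends only on $x_i$ and $x_{C(i)}$. A <u>model</u> on $G$ is a choice of sample spaces and fitting tables. When $G$ is acyclic, a model is an ordinary influence diagram.

Fix a partition of $N$ into <u>observed</u> nodes $V$ and <u>hidden</u> nodes $H$. An arc that leaves a hidden node is a <u>link</u>. A nonempty set of nodes is <u>tied</u> if it is connected by the links within it, ignoring their direction. The <u>components</u> of a set are its maximal tied subsets. A <u>knot</u> is a tied set in which every node has a successor in the set. A cycle of observed nodes is not by itself a knot, since it contains no links.

A node of $P$ is <u>terminal</u> in $P$ if it has no successor in its component of $P$. It is then terminal in every subset of $P$ that contains it. Given an order $\sigma$ of $N$, let $P_v$ consist of $v$ and the nodes before it, and let $T_v$ be the component of $v$ in $P_v$. The order is <u>admissible</u> if every $v$ is terminal in $P_v$. Every topological order of an acyclic graph is admissible.

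**Proposition. Admissible Orders.**
There is an admissible order if and only if there is no knot. Any two admissible orders are joined by a chain of adjacent transpositions through admissible orders. The chain can be chosen to leave any common final segment untouched.

**Proof:**
If there is no knot, every nonempty set has a terminal node. Place a terminal node of $N$ last and repeat on the rest. Conversely, if $v$ is the last node of a knot in some order, then the knot lies in $T_v$, so $v$ is not terminal in $P_v$.

Now take two admissible orders. The last node of the second is terminal in $N$, and so in every set containing it. Move it to the end of the first order one step at a time. Each node that it passes has its initial segment made smaller, so all of these orders are admissible. Repeat on the remaining nodes. □

The first part of the proof is a polynomial-time test for knots.

Call $P$ <u>closed</u> if it contains all hidden predecessors of its nodes. In an admissible order a hidden node comes before its successors, so every initial segment is closed. For closed $P$, define a function of the observed variables,

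$$Z[P]=\sum_{x_{P\cap H}}\ \prod_{i\in P}\pi_i .$$

A hidden variable occurs in the tables of only one component of $P$. Thus $Z[P]$ is the product of $Z[T]$ over the components $T$ of $P$.

**Proposition. Tables of an Order.**
Let $\sigma$ be admissible. If $v$ is hidden then $Z[P_v]=Z[P_v-v]$. If $v$ is observed then

$$\tau_v^\sigma:=\frac{Z[P_v]}{Z[P_v-v]}=\frac{Z[T_v]}{Z[T_v-v]} \tag{1}$$

is a table for $v$, depending only on the variables in $B(v):=(T_v\cup C(T_v))\cap V$. For every initial segment $P$,

$$Z[P]=\prod_{v\in P\cap V}\tau_v^\sigma . \tag{2}$$

**Proof:**
For any $v$, the two ratios in (1) agree because the other components cancel. Among the tables of $T_v$, only $\pi_v$ involves $x_v$. If $v$ is hidden, summing out $x_v$ gives $Z[T_v]=Z[T_v-v]$. If $v$ is observed, it gives $\sum_{x_v}Z[T_v]=Z[T_v-v]$, so (1) is a table. Equation (2) follows by telescoping. □

When $G$ is acyclic, $p=Z[N]$ is the distribution of the observed variables. For a topological order, $\tau_v^\sigma$ is the conditional distribution of $x_v$ given the earlier observed variables. These are the <u>ordinary tables</u> of $p$ for that order.

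## 3. TRANSFORMATIONS

Suppose that $\pi_i$ does not depend on $x_j$. The <u>exchange</u> $(i,j)$ replaces $\pi_i$ and $\pi_j$ by

$$\pi_j'=\sum_{x_i}\pi_i\pi_j,\qquad \pi_i'=\frac{\pi_i\pi_j}{\pi_j'} . \tag{3}$$

**Proposition. Exchange.**
The functions (3) are the only tables for $j$ and $i$ such that $\pi_i'\pi_j'=\pi_i\pi_j$ and $\pi_j'$ does not depend on $x_i$. The exchange $(j,i)$ restores the original pair.

**Proof:**
Since $\pi_i$ is free of $x_j$, the sum of $\pi_j'$ over $x_j$ is $\sum_{x_i}\pi_i=1$. The sum of $\pi_i'$ over $x_i$ is one by construction. Uniqueness follows by summing $\pi_i'\pi_j'=\pi_i\pi_j$ over $x_i$, and the last statement follows from uniqueness. □

A <u>free reversal</u> may be applied to any arc $i\to j$ with $j\notin C(i)$, regardless of other paths. It performs the exchange $(i,j)$ and sets

$$C'(j)=(C(i)\cup C(j))-i,\qquad C'(i)=C'(j)+j .$$

A <u>reduction</u> of $G$ is a sequence of free reversals, and deletions of hidden nodes without successors, that leaves no hidden node. Arcs between any kinds of nodes may be reversed, any number of times. A reduction is specified on the graph alone. In every model its final tables fit its final graph and have product $Z[N]$.

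For example, let $G$ have arcs $a\to m\to y$ and a hidden node $u$ pointing to $a$ and $y$. Reverse the forbidden arc $u\to y$, then reverse $u\to a$, delete $u$, and reverse $m\to y$. The table at $y$ is now the effect on $y$ of intervening on $a$. Suppose instead that $G$ also has the arc $a\to y$, in which case that effect is not identifiable. Then the first reversal creates a cycle of length two between $u$ and $a$. Neither of its arcs can ever be reversed, and $u$ can no longer be removed.

## 4. REMOVAL PROCEDURE

An admissible order plays the part that a topological order plays for acyclic diagrams.

**Proposition. Reduction Along an Order.**
For each admissible order $\sigma$ there is a reduction, with at most $|H||V|$ reversals, whose final tables are $\tau^\sigma$. In its final graph the predecessors of $v$ lie in $B(v)$.

**Proof:**
Let $u$ be the last hidden node in the order. If it is the last node of all, it has no successors and is deleted. Otherwise let $c$ be the next node, which is observed.

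If there is no arc $u\to c$, transpose $u$ and $c$. The order stays admissible, since $P_c$ shrinks and $u$ still comes before its successors.

If there is an arc $u\to c$, then $u\in T_c$, so there is no arc $c\to u$. Reverse $u\to c$ and transpose the two nodes. Again $u$ comes before its successors. Let $v$ be $c$ or a later observed node. Every new link joins two nodes of the old $T_c$, so the new $T_v$ is contained in the old one. The old $T_v$ contains both of $u,c$ or neither. If $v\ne c$ has gained a successor, that successor is $u$ or $c$, and $v$ already pointed to the other one. Neither is then in $T_v$. The only successor gained by $c$ is $u$, which now follows it. Hence the order stays admissible.

In both cases no set $B(v)$ grows, because the new $T_v$ lies in the old one and any inherited predecessors were already predecessors of the old $T_v$. The function $Z$ is unchanged on every initial segment that contains both or neither of $u,c$. Since $Z$ does not change at a hidden node, the tables (1) are unchanged.

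Continue until all hidden nodes are deleted. Each passes at most $|V|$ nodes. At the end $T_v=\{v\}$, so (1) is the actual table of $v$, and its predecessors lie in $B(v)$. □

All of the negative results come from one construction. For observed variables in $\{0,1\}$ and $S\subset V$, put $\chi_S=(-1)^{\sum_{v\in S}x_v}$.

**Lemma. Parity Models.**
Let $T\subset M\subset N$ with $T$ tied, and let $0<\delta<1$. Let $s$ assign to some of the nodes of $M$ a successor in $M$. For $Y\subset M$, let $\partial Y$ be the symmetric difference of $Y$ and $s^{-1}(Y)$. There is a model with binary observed variables in which, for every closed $P$,

$$Z[P]=2^{-|P\cap V|}\sum_Y\delta^{|Y|}\chi_{\partial Y}. \tag{4}$$

The sum is over those $Y\subset P\cap M$ for which $\partial Y\subset V$ and $Y\cap T$ is either empty or all of $T$.

**Proof:**
Give every node $t$ a bit $z_t$, with $x_t=z_t$ if $t$ is observed. Choose a spanning tree of links in $T$. For each link $e$ of the tree, give the hidden node at its tail another bit $b_e$. For $t\in M$ put

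$$\ell_t=z_t+\sum_{a:\,s(a)=t}z_a+\sum_{e\text{ meets }t}b_e,\qquad \pi_t=\frac{1+\delta(-1)^{\ell_t}}{|\Omega_t|}.$$

This is a table fitting $G$. Give the nodes outside $M$ uniform tables.

Expand $\prod_{t\in P}\pi_t$ as a sum over subsets $Y$ of $P\cap M$. Since $P$ is closed, forming $Z[P]$ averages over every hidden bit that occurs. A term survives exactly when each hidden bit occurs in it an even number of times. For the bits $b_e$, this says that no link of the tree has exactly one end in $Y$, so that $Y\cap T$ is empty or $T$. The bits $z_a$ that occur an odd number of times are those with $a\in\partial Y$. □

One inequality is also needed. Let $w_v$, $v\in X$, be any tables for binary variables, and fix the variables outside $X$. Pair the values of $x_X$ that differ only at $v$. On each pair, the two values of $w_v$ have product at most $1/4$. Therefore

$$\text{the geometric mean of }\prod_{v\in X}w_v\text{ over }x_X\text{ is at most }2^{-|X|}. \tag{5}$$

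**Theorem. Node Removal with Cycles.**
For any directed graph $G$ without loops and any set $H$ of hidden nodes, the following are equivalent.

(a) $G$ has a reduction.

(b) In every model on $G$, the function $\sum_{x_H}\prod_{i\in N}\pi_i$ is a product of tables, one for each observed node, with no restriction on which observed variables they depend on.

(c) $G$ has no knot.

**Proof:**
The final tables of a reduction show that (a) implies (b). If (c) holds, there is an admissible order, and the reduction along it gives (a).

Suppose that $T$ is a knot. Apply the lemma with $M=T$ and $s$ defined on all of $T$. Then $\partial T=\emptyset$, so $Z[N]$ is the constant $2^{-|V|}(1+\delta^{|T|})$. By (5), this is not a product of tables. Hence (b) implies (c). □

An acyclic graph has no knot, so the theorem includes the fact that any nodes can be removed from an influence diagram. It also shows that the two operations are complete for this task. If the graph guarantees that the observed nodes can be given tables with the right product, then free reversals and deletions find such tables.

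## 5. INFORMATION REQUIRED

Reductions that obey Shachter's proviso end in acyclic graphs, whose tables can be read off from their product. With cycles this argument fails, since many systems of tables can have the same product. A long reduction could therefore be expected to leave traces of the hidden tables in its result. This section shows that, from an acyclic start, it leaves nothing that the observed distribution does not determine.

**Proposition. Change of Order.**
Let two admissible orders differ by the transposition of adjacent nodes $a,b$, with $a$ first in the first order. Let $P$ be the set of nodes before the pair. If $a$ and $b$ are observed and lie in one component of $P+a+b$, the tables of the two orders differ by the exchange $(a,b)$. Otherwise they are equal.

**Proof:**
Only the tables of $a$ and $b$ can differ. If just one of these nodes is observed, its table is $Z[P+a+b]/Z[P]$ in both orders. If they lie in different components, then $T_a$ and $T_b$ are the same in both orders, and so are the tables.

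In the remaining case, write $\tau$ and $\tau'$ for the two systems. Then $\tau_a\tau_b=\tau'_a\tau'_b$. Both $a$ and $b$ are terminal in $P+a+b$, so neither has a successor in their common component. By (1), $\tau_a$ is free of $x_b$ and $\tau'_b$ is free of $x_a$. The Exchange proposition now applies. □

The main step is to follow an arbitrary free reversal backwards.

**Proposition. Change of Graph.**
Let $G'$ come from $G$ by the free reversal of $i\to j$, and suppose that $G'$ has an admissible order. Then there are admissible orders $\sigma$ of $G$ and $\sigma'$ of $G'$ with the following property in every model. If $i$ and $j$ are both observed, the tables of $\sigma$ before the reversal and of $\sigma'$ after it differ by the exchange $(i,j)$. Otherwise they are equal.

**Proof:**
Put $E=C'(j)$, so that $C'(i)=E+j$. Call the reversal *linked* if $E+j$ contains a hidden node. In that case $i$ and $j$ share a component of every closed set of $G'$ that contains both.

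*Step 1. There is an admissible order of $G'$ with $j$ immediately before $i$.* Start with any admissible order. If the reversal is not linked, $j$ meets no link of $G'$ and can be moved anywhere.

If it is linked, $j$ comes before $i$, since otherwise $j$ would have its successor $i$ in $T_j$. Move $i$ back to just after $j$, where it is still terminal. Let $a$ be a node that it passes, with old initial segment $P_a$. There is no link from $i$ into $P_a$, and the hidden predecessors of $i$ all lie in the component of $j$ in $P_a$. So adding $i$ to $P_a$ adds it to that component and merges nothing. Thus $a$ can cease to be terminal only if it lies in that component and points to $i$. But then $a\in E$, so $a$ points to $j$ and was not terminal before.

Write the resulting order as $\sigma'=(P,j,i,\dots)$, and let $\sigma=(P,i,j,\dots)$.

*Step 2. The order $\sigma$ is admissible for $G$.* The arcs into $P$ are the same in both graphs, so the nodes of $P$ remain terminal. All hidden nodes of $E$ lie in $P$. Let $U$ be the union of the components of $P$ that contain one of them. Since $\sigma'$ is admissible, neither $i$ nor $j$ has a successor in $U$, and neither sends a link into $P$. Hence, for $G$ and $\sigma$,

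$$T_i\subset U+i,\qquad T_j\subset U+i+j .$$

As $j\notin C(i)$, both nodes are terminal.

Suppose that a later node $a$ has, in $G$, a successor $c$ in its component of $P_a$. Every arc of $G$ other than $i\to j$ is an arc of $G'$. If $i$ is observed or the reversal is linked, each component of $P_a$ in $G$ lies within a component in $G'$. This contradicts the admissibility of $\sigma'$.

Otherwise $i\to j$ is the only link of $G$ that meets $j$. The component of $a$ in $G$, with $j$ omitted, is then still tied in $G'$. If $c\neq j$, this is again a contradiction. If $c=j$, that tied set contains $i$, and $a$ points to $i$ in $G'$, which is also a contradiction.

*Step 3. The tables.* The product $\pi_i\pi_j$ is unchanged, so $Z$ agrees on all common initial segments. Only the tables of $i$ and $j$ can differ. If just one of them is observed, its table is $Z[P+i+j]/Z[P]$ in both systems.

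If both are observed, then $\tau_i\tau_j=\tau'_i\tau'_j$. The table $\tau_i$ is formed from tables of $U+i$ in $G$, none of which involves $x_j$. The table $\tau'_j$ is formed from tables of $U+j$ in $G'$, none of which involves $x_i$. The Exchange proposition finishes the proof. □

**Theorem. Equivalence of Reductions.**
Given any two reductions of $G$, there is a sequence of exchanges among the observed nodes that turns the final tables of the first into those of the second. The sequence depends only on $G$ and the two reductions, and it can be carried out in every model.

**Proof:**
Let $G=G_0,\dots,G_m$ be the graphs of one reduction. We show by backward induction that each $G_k$ has an admissible order, and that the tables of any such order are joined to the final tables by a fixed sequence of exchanges.

The graph $G_m$ has no links. Every order is admissible, and its tables are the final tables. If $G_{k+1}$ comes from $G_k$ by a deletion, append the deleted node to an admissible order of $G_{k+1}$. This gives an admissible order of $G_k$ with the same tables. If it comes from a reversal, use Change of Graph. In either case the claim holds for one admissible order of $G_k$. It then holds for all of them, by Admissible Orders and Change of Order.

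Both reductions are therefore joined to the tables of the same order of $G$, and exchanges can be undone. □

**Corollary. Sufficient Information.**
If $G$ is acyclic, the final tables of every reduction can be computed from the ordinary tables of $p$ by a fixed sequence of exchanges. No table or sample space of a hidden node is needed.

**Proof:**
The ordinary tables are the final tables of the reduction along a topological order. □

For the example of Section 3, the exchanges $(a,y)$ and $(m,y)$ of the introduction form such a sequence. In general, if a table that $p$ does not determine is wanted in the final diagram, then every attempt to produce it must leave some hidden node in place.

## 6. CAUSAL INFERENCE

From now on $G$ is acyclic. For disjoint $I,J\subset V$ with $J$ nonempty, the <u>effect</u> of $x_I$ on $x_J$ is

$$P\{x_J\,|\,\mathrm{do}(x_I)\}=\sum_{x_{N\setminus(I\cup J)}}\ \prod_{i\notin I}\pi_i .$$

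It is <u>identifiable</u> if any two models with the same observed distribution give the same effect.

For $S\subset V$, let $S^+$ be the smallest closed set containing $S$. The components of $S^+$ have the form $S_1^+,\dots,S_k^+$, where the $S_l$ partition $S$. These sets $S_l$ are the <u>districts</u> of $S$. A reduction <u>displays</u> $S$ if, in every model, its final tables at the nodes of $S$ have product $Z[S^+]$.

Let $A$ be the set of nodes that reach $J$ by a possibly trivial directed path avoiding $I$, and let $D=A\cap V$. Then $A=D^+$ and $C(A)\subset A\cup I$. Summing out the barren nodes gives

$$P\{x_J\,|\,\mathrm{do}(x_I)\}=\sum_{x_{D\setminus J}}Z[A]=\sum_{x_{D\setminus J}}\ \prod_{S\text{ a district of }D}Z[S^+]. \tag{6}$$

**Theorem. Inverse Probability Weighting.**
For acyclic $G$, the following are equivalent.

(a) Some reduction displays $D$.

(b) In every model there are a set $X$ with $I\subset X\subset V\setminus D$, and tables $w_v(x_V)$ for $v\in X$, such that for all $x_X$ and $x_J$,

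$$P\{x_J\,|\,\mathrm{do}(x_I)\}=\sum_{x_{V\setminus(X\cup J)}}\frac{p(x_V)}{\prod_{v\in X}w_v(x_V)} . \tag{7}$$

(c) Every tied set that is not contained in $A$ has a node outside $A$ with no successor in the set.

When these hold, the tables in (7) can be chosen as fixed functions of $p$.

**Proof:**
Assume (c). Starting from $P=N$, and as long as $P\ne A$, apply (c) to a component of $P$ not contained in $A$. This gives a terminal node outside $A$. Place it last among the nodes of $P$ and remove it from $P$. Finally, order $A$ topologically. The result is an admissible order with initial segment $A$. By (2), the reduction along it displays $D$, which is (a).

Assume (a). Take $X=V\setminus D$, and let the $w_v$ be the final tables of the reduction. Then $p/\prod_{v\in X} w_v=Z[A]$, and (6) gives (7). These tables are functions of $p$ by Sufficient Information.

Now suppose that (c) fails for a tied set $T$. Every node of $T\setminus A$ has a successor in $T$, so $T$ meets $A$ by acyclicity. Build the parity model with $M=T\cup A$. Choose $s(a)\in T$ for $a\in T\setminus A$, choose $s(a)\in A$ for $a\in A\setminus J$, and leave $s$ undefined on $J$.

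For a set $Y$ in (4) and a node $a\in T\setminus A$, both or neither of $a$ and $s(a)$ belong to $Y$. Hence $\partial Y\subset A$. It follows that $p=Z[N]$ and $Z[A]$ depend only on $x_D$. In particular, the effect is a distribution $q(x_J)$ that does not depend on $x_I$.

The mean of $\chi_J$ under $Z[N]$ or $Z[A]$ is the sum of $\delta^{|Y|}$ over the sets $Y$ in (4) with $\partial Y=J$. Under $Z[N]$ it is positive, since $Y=M$ qualifies. Under $Z[A]$ it is zero. Indeed, if $Y\subset A$ and $\partial Y=J$, then $J\subset Y$, and a node $a\in A\setminus J$ lies in $Y$ exactly when $s(a)$ does. Following $s$ always leads to $J$, so $Y=A$. But $A\cap T$ is neither empty nor all of $T$.

The distributions $p(x_J)$ and $q(x_J)$ therefore differ, and some $x_J$ has $q(x_J)<p(x_J)$. Suppose that (7) holds, and average it uniformly over $x_X$. By (5) and the inequality of arithmetic and geometric means, the average of $1/\prod w_v$ is at least $2^{|X|}$. Since $p$ does not depend on $x_X$,

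$$q(x_J)\ \ge\ 2^{|X|}\sum_{x_{V\setminus(X\cup J)}}p(x_V)=p(x_J),$$

a contradiction. Thus (b) implies (c). □

Condition (b) asks very little of the weights. They may depend on the outcome, they may depend on one another's variables in cycles, and they may be chosen with knowledge of the hidden tables. If such weights always exist, then weights computable from $p$ exist as well.

The first paragraph of the proof tests the criterion in polynomial time. It can only get stuck at a set violating (c), and if it finishes then (a) holds.

Identifiability differs from this criterion in that each district may use its own reduction.

**Theorem. Identification.**
For acyclic $G$, the effect of $x_I$ on $x_J$ is identifiable if and only if each district of $D$ is displayed by some reduction.

**Proof:**
If each district is displayed, every factor in (6) is determined by $p$, by Sufficient Information.

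The converse is a version of the hedge argument of Shpitser and Pearl [2006], given here with positive tables. Suppose that no reduction displays the district $S$. Apply the previous theorem to the effect of $x_{V\setminus S}$ on $x_S$. It gives a tied set $T\not\subset S^+$ in which every node outside $S^+$ has a successor. This set meets $S^+$, so we may enlarge it to $T\cup S^+$. Every node of $T\setminus S$ then has a successor in $T$. Since $S^+$ is a component of $A$, the larger tied set $T$ is not contained in $A$.

Build one parity model with $M=T$ and $s$ defined on $T\setminus S$. Build another with $S^+$ in place of $T$. In each, choose $\delta$ so that $\delta^{|M|}=1/2$. By (4), both have

$$p=2^{-|V|}\left(1+\tfrac12\chi_S\right).$$

Under $Z[A]$, however, $\chi_S$ has mean $0$ in the first model and $1/2$ in the second.

It remains to carry this difference to $J$. Choose a successor $r(a)\in A$ for each $a\in A\setminus J$. In both models, give each $t\in A$ one more bit,

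$$y_t=\sum_{a:\,r(a)=t}y_a+\mathbf 1_{t\in S}\,z_t+n_t \pmod 2,$$

where the $n_t$ are independent and equal to one with probability $1/3$. The enlarged tables are positive and fit $G$. The new factors involve none of the old hidden bits, so the two observed distributions still agree. Modulo two,

$$\sum_{j\in J}y_j=\sum_{t\in S}z_t+\sum_{t\in A}n_t .$$

Under the intervention, $(-1)^{\sum_J y_j}$ therefore has mean $0$ in the first model and $\frac12\,3^{-|A|}$ in the second. □

The two criteria are different. Take observed arcs $1\to3$ and $2\to4$, and three hidden nodes without predecessors, whose successor sets are $\{2,3\}$, $\{1,2\}$ and $\{1,4\}$. The effect of $(x_1,x_2)$ on $(x_3,x_4)$ is identifiable, since it equals $p(x_3|x_1)\,p(x_4|x_2)$. However, the whole graph is tied, and each of the three nodes outside $A$ has a successor. So there is a model in which no tables satisfy (7).

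## 7. INFORMATION RETAINED

Shachter warns that transforming a diagram can lose information held in its graph. Part of that loss is caused by the proviso. In the example of Verma and Pearl [1990], the observed arcs are $a\to b\to c\to d$, and a hidden node $u$ points to $b$ and $d$. Reversing $u\to b$ and then $u\to d$, as the proviso requires, leaves $d$ with predecessors $a,b,c$. Reversing $u\to d$ first leaves it with $c$ alone. The two results differ by the exchange $(b,d)$, so

$$\sum_b p(b|a)\,p(d|a,b,c)$$

does not depend on $a$. This constraint is not a conditional independence, but it appears as a missing arc in a cyclic graph. We now show that free reversals retain the whole nested Markov model in this way.

Fix finite observed sample spaces and a topological order $\sigma_0$. A <u>test</u> consists of a reduction and a sequence of exchanges that, in every model, leads from the ordinary tables to the final tables of that reduction. By Section 5, every reduction belongs to a test. An arbitrary positive distribution on $\Omega_V$ <u>passes</u> the test if the exchanges can be carried out on its ordinary tables and the results fit the final graph.

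A <u>sink</u> of $S\subset V$ is a node of $S$ with no successor in $S^+$. A positive function $q$ is <u>nested for $S$</u> if it depends only on the variables in $S\cup(C(S^+)\cap V)$, sums to one over $x_S$, and satisfies two recursive conditions:

(i) if $S$ has several districts, then $q$ is a product of functions nested for those districts;

(ii) for every sink $v$ of $S$, the function $\sum_{x_v}q$ is nested for $S-v$.

The distributions nested for $V$ form the positive part of the <u>nested Markov model</u>. We use the theorem of Evans [2018] that every polynomial in the entries of $p$ that vanishes on all observed distributions arising from $G$ also vanishes on the nested Markov model. The hidden sample spaces in this statement may be taken finite (Rosset, Gisin and Wolfe [2018]), and the tables may then be taken positive by continuity.

**Theorem. Constraints Retained.**
For acyclic $G$, a positive distribution on $\Omega_V$ passes every test if and only if it belongs to the nested Markov model.

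**Proof:**
Formula (3) makes sense for any positive functions. The entries computed during a test are thus rational functions of $p$ with positive denominators. Passing the test amounts to polynomial identities, and these hold for the observed distribution of every model. By Evans's theorem, they hold on the nested Markov model.

Conversely, let $p$ pass every test. Consider a chain of transpositions through admissible orders from $\sigma_0$ to some $\sigma$. By Change of Order it prescribes a sequence of exchanges, which forms a test together with the reduction along $\sigma$. Applying these exchanges to the ordinary tables of $p$ gives tables $t_v$. Call $(\sigma,t)$ a *state*. Since $p$ passes the test, $t_v$ depends only on the variables in the set $B(v)$ of $\sigma$.

We claim that if $\sigma$ begins with $S^+$ in a topological order, then $t_S=\prod_{v\in S}t_v$ is nested for $S$. The proof is by induction on $|S|$, the empty case being trivial. The required dependence holds because $T_v\subset S^+$ for $v\in S$.

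For (i), let $S_l$ be one of several districts. Move $S_l^+$ to the front, transposing only nodes in different components of $S^+$. The orders stay admissible and no exchange is prescribed. So $t_{S_l}$ is nested for $S_l$ by induction, and $t_S$ is the product of these functions.

For (ii), let $v$ be a sink of $S$. The set $(S-v)^+$ contains every predecessor in $S^+$ of its nodes, so some topological order of $S^+$ begins with it. Pass to that order by transpositions within $S^+$, obtaining a state $(\sigma',t')$. The exchanges involve only nodes of $S$, so $t_S=t'_{S-v}\,t'_v$. By induction $t'_{S-v}$ is nested for $S-v$, and in particular it is free of $x_v$. Hence $\sum_{x_v}t_S=t'_{S-v}$. Every nonempty $S$ has a sink, so this also shows that $t_S$ sums to one. The claim is proved.

Finally, some topological order begins with $V^+$, and $t_V=p$ in every state. Thus $p$ is nested for $V$. □

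## 8. CONCLUSIONS

The rule against creating cycles keeps every table equal to an ordinary conditional probability. Without it, the same two operations still have an exact theory. Knots decide which nodes can be removed, and all ways of removing them agree up to exchanges among the remaining tables. Starting from an acyclic diagram, the operations produce only identifiable tables, they produce the factors of every identifiable effect, and they retain the nested Markov model.

These results were proved for finite sample spaces and positive tables. The weighting criterion covers weights of the form (7). It does not cover weights at nodes of $D$, or weights with additional factors in the numerator, such as the nested weights of Bhattacharya, Nabi and Shpitser [2022]. The example in Section 6 shows that some extension of (7) is needed to reach all identifiable effects. Whether an effect that fails the criterion can nevertheless appear as a single table, after further reversals, is not settled here.
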